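\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hi}{{\cal H}_\infty}
\newcommand{\Lxi}{\mathcal{L}_{\xi}}
\newcommand{\LxiN}{\mathcal{L}_{\xi}^N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\LARGE \bf A Determinant-Free Proof of the Level Set Theorem\\ for Retarded Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider stable retarded time-delay systems with pointwise state delays. Gumussoy and Michiels showed that a level $\xi>0$, other than a singular value of the feedthrough matrix, is a singular value of the transfer function at $j\omega$ exactly when $j\omega$ is an eigenvalue of an infinite-dimensional operator $\Lxi$. We give a simpler proof, using the definition of $\Lxi$ from their journal article, which corrects one misprinted block. The eigenvalue equation is written as four linear equations, and these are solved one after the other. No determinant, Schur complement or block inverse is used, and both implications are obtained at once. The proof identifies the eigenfunctions with the right singular vectors, and needs stability only to ensure that $j\omega$ is not a characteristic root.
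\end{abstract}

\section{Introduction}

The $\Hi$ norm is a standard measure of robustness and performance of a linear control system \cite{zhou}. Reliable methods for computing it need a test which finds all the frequencies where a singular value of the transfer function meets a given level.

For finite-dimensional plants these frequencies are the imaginary axis eigenvalues of a Hamiltonian matrix \cite{byers,bbk}. This fact underlies the bisection method of \cite{bbk} and the quadratically convergent methods of \cite{bb,bs}. Gumussoy and Michiels \cite{gm,mg} extended it to the transfer function
\begin{equation}\label{eq:G}
\begin{aligned}
G(s)&=C\Delta(s)^{-1}B+D,\\
\Delta(s)&={\textstyle sI-A_0-\sum_{i=1}^m A_ie^{-\tau_i s}},
\end{aligned}
\end{equation}
with $A_i\in\R^{n\times n}$, $B\in\R^{n\times n_u}$, $C\in\R^{n_y\times n}$, $D\in\R^{n_y\times n_u}$ and delays $\tau_i\geq0$. They assume that the system is stable, that is, $\Delta(s)$ is invertible for $\Re(s)\geq0$. The Hamiltonian matrix is then replaced by a differentiation operator $\Lxi$ with a nonlocal boundary condition.

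The proof in \cite{gm,mg} follows \cite{genin} and rests on two auxiliary results. One relates $\Lxi$ to the determinant of a $2n\times2n$ characteristic matrix. The other relates this determinant to $\det(G(j\omega)^*G(j\omega)-\xi^2I)$, by taking two different Schur complements of a $3\times3$ block matrix. Later work such as \cite{am} quotes this result. For delay-free plants there is also the singular vector proof of Boyd, Balakrishnan and Kabamba \cite{bbk}, given for descriptor systems in \cite[App.~A.1]{bm}. It starts from a pair of left and right singular vectors, inverts a block matrix built from $D$ and $\xi$, and argues once in each direction.

In this paper we prove the theorem of \cite{gm} by forward substitution. The ingredients are not new. The exponential form of the eigenfunctions is used in \cite{gm}, and the idea of building an eigenvector from the states of a system and its adjoint is that of \cite{bbk}. Our equations, with the output eliminated, describe the kernel of the block matrix in \cite{gm}. The contribution is their arrangement as one reversible computation, which needs neither the determinant identity nor the block inverse.

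In Section~\ref{sec:Lxi}, we state the theorem and compare the proofs. Sections~\ref{sec:LxiN} and~\ref{sec:Cor} are not needed for it. They show that two other uses of determinants in \cite{gm} can be avoided as well: the discretized theorem on a symmetric mesh, and the necessary condition at a peak of the singular value plot. An example and conclusions follow in Sections~\ref{sec:Ex} and~\ref{sec:Conc}. The proofs are collected in the Appendix.

\medskip
\noindent\textbf{Notation:}\\[2pt]
\begin{tabular}{rl}
$A^T,\ A^*:$ & transpose and conjugate transpose of $A$,\\
$A^{-*}:$ & inverse of $A^*$,\\
$\sigma_1(A):$ & largest singular value of $A$,\\
$\Re,\ \Im:$ & real and imaginary parts,\\
$\mathcal{D},\ \ker:$ & domain and kernel of an operator,\\
$(x;z):$ & column vector with $x$ above $z$,\\
$\tau_{\max}:$ & largest delay in (\ref{eq:G}).
\end{tabular}

\section{Linear Infinite-Dimensional Eigenvalue Problem}\label{sec:Lxi}

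Throughout, we fix a level $\xi>0$ for which
\[
D_\xi:=D^TD-\xi^2I
\]
is invertible. Define
\[
M_0=\begin{bmatrix}
A_0-BD_\xi^{-1}D^TC & -BD_\xi^{-1}B^T\\
C^T(DD_\xi^{-1}D^T-I)C & -A_0^T+C^TDD_\xi^{-1}B^T
\end{bmatrix}
\]
and, for $1\leq i\leq m$,
\[
M_i=\begin{bmatrix}A_i&0\\0&0\end{bmatrix},\qquad
M_{-i}=\begin{bmatrix}0&0\\0&-A_i^T\end{bmatrix}.
\]
Let $X$ be the space of continuous functions from $[-\tau_{\max},\tau_{\max}]$ to $\C^{2n}$. The operator $\Lxi$ acts by $\Lxi\phi=\phi'$. Its domain $\mathcal{D}(\Lxi)$ consists of the $\phi\in X$ with $\phi'\in X$ and
\begin{equation}\label{eq:bc}
\phi'(0)=M_0\phi(0)+\sum_{i=1}^m\bigl(M_i\phi(-\tau_i)+M_{-i}\phi(\tau_i)\bigr).
\end{equation}
If all delays vanish, $\Lxi$ is understood as the matrix $M_0+\sum_i(M_i+M_{-i})$, and $\phi$ as the vector $\phi(0)$.

The following is \cite[Theorem~2.1]{gm}, together with a description of the eigenfunctions.

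\begin{theorem}\label{thm:main}
Let $\omega\in\R$ be such that $\Delta(j\omega)$ is invertible, as is the case for every $\omega$ when the system is stable. Then $\xi$ is a singular value of $G(j\omega)$ if and only if $j\omega$ is an eigenvalue of $\Lxi$. More precisely, the map
\begin{equation}\label{eq:map}
\phi\mapsto u=-D_\xi^{-1}\begin{bmatrix}D^TC&B^T\end{bmatrix}\phi(0)
\end{equation}
is a linear bijection from $\ker(\Lxi-j\omega I)$ onto $\ker\bigl(G(j\omega)^*G(j\omega)-\xi^2I\bigr)$.
\end{theorem}
\noindent\textbf{Proof.\ } See the Appendix, Section~\ref{sec:App}.

The idea is that $M_0$ describes the plant followed by its adjoint, with the loop closed through the gain $\xi^{-2}$. Naming the input $u$ and the output $y$ of the plant opens this loop. One trip around it sends $u$ to $\xi^{-2}G(j\omega)^*G(j\omega)u$, so the eigenfunctions correspond to the inputs that return unchanged.

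The determinant proof requires Schur's formula twice, the inverse of a block triangular matrix, and the identification of both complements. Here only the single product $M_0(x;z)$ is computed, and the rest is substitution. In contrast to the singular vector proof, the output $y=Cx+Du$ is left unnormalized and is given explicitly by $x$ and $u$. Hence no coupled system for two singular vectors has to be inverted, and no separate converse is required. The bijection also shows that the geometric multiplicity of $j\omega$ equals the multiplicity of the singular value $\xi$.

\begin{remark}\label{rem:misprint}
The lower left block of $M_0$ above is the one in \cite[Lemma~2.1]{mg}. In \cite{gm} it is printed as $\xi^2C^TD_\xi^{-T}C$, which is undefined for $n_u\neq n_y$. Since $(DD^T-\xi^2I)D=DD_\xi$, we have
\[
(DD^T-\xi^2I)(DD_\xi^{-1}D^T-I)=\xi^2I,
\]
so our block equals $\xi^2C^T(DD^T-\xi^2I)^{-1}C$. It agrees with the printed one whenever $DD^T=D^TD$. Section~\ref{sec:Ex} shows that the printed statement can fail otherwise, so the correction is necessary.
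\end{remark}

\begin{remark}
The version in \cite[Theorem~2.3]{mg} has $De^{-\tau_0s}$ in place of $D$ in (\ref{eq:G}). There $\tau_{\max}$ includes $\tau_0$, and the terms $-BD_\xi^{-1}D^TC$ and $C^TDD_\xi^{-1}B^T$ of $M_0$ are applied at $\tau_0$ and $-\tau_0$, respectively, instead of at $0$. On functions $e^{j\omega\theta}(x;z)$ this amounts to replacing $C$ by $e^{j\omega\tau_0}C$ and $C^T$ by $(e^{j\omega\tau_0}C)^*$. Our proof is unaffected by this replacement. It produces $e^{j\omega\tau_0}$ times the transfer matrix of \cite{mg}, which has the same singular values. That version therefore follows too.
\end{remark}

\section{Finite-dimensional Approximation}\label{sec:LxiN}

Take a symmetric mesh, with $\theta_0=0<\theta_1<\dots<\theta_N\leq\tau_{\max}$ and $\theta_{-k}=-\theta_k$. The spectral discretization $\LxiN$ of \cite{gm} acts on $\C^{2n}$-valued polynomials $\phi$ of degree at most $2N$, each determined by its values on the mesh. The value of $\LxiN\phi$ at $\theta_k$ is $\phi'(\theta_k)$ for $k\neq0$, and is the right-hand side of (\ref{eq:bc}) for $k=0$.

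The same substitution gives \cite[Theorem~5.1]{gm}, with a collocation polynomial in place of the exponential.

\begin{proposition}\label{prop:disc}
For each $\omega\in\R$ there is exactly one scalar polynomial $p$ of degree at most $2N$ with
\begin{equation}\label{eq:coll}
p(0)=1,\qquad p'(\theta_k)=j\omega p(\theta_k)\quad(k\neq0).
\end{equation}
Suppose that $\Delta_N:=j\omega I-A_0-\sum_{i=1}^mA_ip(-\tau_i)$ is invertible. Then $\xi$ is a singular value of $C\Delta_N^{-1}B+D$ if and only if $j\omega$ is an eigenvalue of $\LxiN$.
\end{proposition}
\noindent\textbf{Proof.\ } See the Appendix, Section~\ref{sec:App}.

\section{Correction of the $\Hi$ Norm}\label{sec:Cor}

The correction step of \cite{gm} adds to the eigenvalue equation one real condition which holds at a peak. It is derived there from a multiple zero of the characteristic determinant and a perturbation result of \cite{hl}. The condition is known to express that the derivative of a singular value vanishes \cite{mg,ddae}. With Theorem~\ref{thm:main} it can be obtained directly, whether or not that singular value is simple.

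\begin{proposition}\label{prop:peak}
Let $\Delta(j\hat\omega)$ be invertible, and let $\omega\mapsto\sigma_1(G(j\omega))$, $\omega\in\R$, have a local maximum at $\hat\omega$ with value $\xi$. Then every eigenfunction $e^{j\hat\omega\theta}(x;z)$ of $\Lxi$ satisfies
\[
\Im(z^*Ex)=0,\qquad {\textstyle E:=I+\sum_{i=1}^m\tau_iA_ie^{-j\hat\omega\tau_i}}.
\]
\end{proposition}
\noindent\textbf{Proof.\ } See the Appendix, Section~\ref{sec:App}.

\section{Example}\label{sec:Ex}

Let $n=m=1$, $A_0=-2$, $A_1=1$, $\tau_1=1$ and
\[
B=\begin{bmatrix}1&0\end{bmatrix},\quad
C=\begin{bmatrix}1\\0\end{bmatrix},\quad
D=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
The system is stable, because $|s+2|>|e^{-s}|$ for $\Re(s)\geq0$. At $\omega=0$ we have $\Delta(0)=1$ and $G(0)=\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$. This matrix has the singular value $\xi=\sqrt2$ with right singular vector $u=(1;1)$, and $D_\xi=\mathrm{diag}(-2,-1)$. The substitution (\ref{eq:solved}) gives $x=1$, $y=(2;0)$ and $z=2$. Indeed,
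\[
M_0+M_1+M_{-1}=\begin{bmatrix}-1&1/2\\-2&1\end{bmatrix}
\]
annihilates $(1;2)$, so the constant function $(1;2)$ lies in $\ker\Lxi$.

With the block printed in \cite{gm}, the entry $-2$ becomes $-1$. The matrix is then invertible and $0$ is not an eigenvalue, which confirms Remark~\ref{rem:misprint}.

\section{Conclusion}\label{sec:Conc}

The level set theorem for retarded time-delay systems has been proved by solving four linear equations in turn. The argument needs only the invertibility of $D_\xi$ and of $\Delta(j\omega)$. It gives both implications together, and an explicit correspondence between eigenfunctions and singular vectors.

\section{Appendix}\label{sec:App}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.\ }
Write $\Delta=\Delta(j\omega)$ and $G=G(j\omega)$. The solutions of $\phi'=j\omega\phi$ are $\phi(\theta)=e^{j\omega\theta}(x;z)$ with $x,z\in\C^n$. Put
\begin{equation}\label{eq:uy}
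u=-D_\xi^{-1}(D^TCx+B^Tz),\qquad y=Cx+Du.
\end{equation}
Then $M_0(x;z)=(A_0x+Bu;\,-A_0^Tz-C^Ty)$. So the boundary condition (\ref{eq:bc}) and the definitions (\ref{eq:uy}) together say exactly that
\begin{equation}\label{eq:loop}
\begin{aligned}
\Delta x&=Bu, & y&=Cx+Du,\\
\Delta^*z&=C^Ty,\qquad & \xi^2u&=B^Tz+D^Ty.
\end{aligned}
\end{equation}
Here the left column is (\ref{eq:bc}), and the last equation is the definition of $u$ multiplied by $D_\xi$. Solving row by row, (\ref{eq:loop}) is equivalent to
\begin{equation}\label{eq:solved}
\begin{aligned}
x&=\Delta^{-1}Bu, & y&=Gu,\\
z&=\Delta^{-*}C^TGu,\qquad & \xi^2u&=G^*Gu.
\end{aligned}
\end{equation}
Thus a vector $u$ comes from some $\phi\in\ker(\Lxi-j\omega I)$ if and only if $G^*Gu=\xi^2u$, and then $\phi$ is unique. The linear map (\ref{eq:map}) is therefore a bijection between the two kernels, and one is nonzero if and only if the other is. \hfill$\Box$

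\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:disc}.\ }
The conditions (\ref{eq:coll}) form a square linear system for the coefficients of $p$. Let $q$ solve the homogeneous system, in which $q(0)=0$. If $\omega=0$, then $q'$ has $2N$ zeros and degree below $2N$, so $q=0$. If $\omega\neq0$, then $j\omega q-q'=cw$ for a constant $c$, where $w(t)=\prod_{k=1}^N(t^2-\theta_k^2)$. Hence $q=c\sum_{r=0}^{2N}(j\omega)^{-r-1}w^{(r)}$, and since $w$ is even,
\[
0=j\omega\,q(0)=c\sum_{k=0}^N(-1)^k\omega^{-2k}w^{(2k)}(0).
\]
The number $w^{(2k)}(0)$ has sign $(-1)^{N-k}$, so every term of the sum has sign $(-1)^N$. Thus $c=0$ and $q=0$, which proves that $p$ exists and is unique.

By the symmetry of the mesh, $t\mapsto\overline{p(-t)}$, $t\in\R$, also satisfies (\ref{eq:coll}). Hence $p(\tau_i)=\overline{p(-\tau_i)}$.

By uniqueness, applied to each component, $\LxiN\phi=j\omega\phi$ holds at the nonzero nodes if and only if $\phi=p\cdot(x;z)$ for some $x,z\in\C^n$. With $u$ and $y$ as in (\ref{eq:uy}), the equation at the node $0$ reads $\Delta_Nx=Bu$ and $\Delta_N^*z=C^Ty$. We have arrived at (\ref{eq:loop}) with $\Delta_N$ in place of $\Delta$, and we conclude as before. \hfill$\Box$

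\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:peak}.\ }
Let $u$ and $y$ be as in (\ref{eq:solved}) at the frequency $\hat\omega$, and put $f(\omega)=\|G(j\omega)u\|^2$. Near $\hat\omega$ this function is differentiable and satisfies $f(\omega)\leq\xi^2\|u\|^2=f(\hat\omega)$, so $f'(\hat\omega)=0$. The derivative of $\omega\mapsto\Delta(j\omega)$ at $\hat\omega$ is $jE$. With $\Delta=\Delta(j\hat\omega)$, (\ref{eq:solved}) therefore gives
\[
f'(\hat\omega)=2\Re\bigl(-j\,y^*C\Delta^{-1}E\Delta^{-1}Bu\bigr)=2\Im(z^*Ex),
\]
and the claim follows. \hfill$\Box$

\end{document}
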